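# Unrelated Problems Share the Price of Model Selection in Bandits and RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Given base learners with candidate regret bounds $d_i\sqrt n$, regret balancing pays $d_\star^2$ where the best well-specified learner pays $d_\star$. On a single problem this square is unavoidable. We ask whether the price adds up when one pool of learners is deployed on $N$ unrelated problems, each with its own well-specified learner. It does not. Suppose that learner $j$ meets a bound $R_j$ on a fraction $q_j$ of the problems and that each problem lasts $H$ rounds. For large $N$, the optimal regret per problem is $\sum_j R_j(q_jH)$, up to logarithmic factors. For square-root bounds and a small pool, this replaces the mean square of the coefficients by their root mean square. Our master knows neither the fractions nor the bounds, and the problems may be interleaved in any fixed order. We also determine the two start-up costs that arise for small $N$. All three terms have matching lower bounds, and masters that treat the problems separately provably cannot attain them.

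## 1 Introduction

A model selection master runs several bandit or reinforcement learning algorithms, called base learners, and tries to do nearly as well as one that suits the environment. A complex learner looks bad for a long time before it looks good. A master that is efficient when a simple learner suffices cannot wait that long, so it loses heavily when the complex learner was needed.

A pool of learners is often deployed many times, for example once per market or product. If these problems share no parameter and need different learners, it seems natural to run one master on each. We show that this can be far from optimal.

Take two learners with bounds $\sqrt n$ and $d\sqrt n$, and $N$ problems of $H$ rounds each. An unknown fraction $q$ of the problems needs the second learner. Up to logarithmic factors, and for large $H$, the regret per problem is as follows.

| Method | Regret per problem |
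|---|---|
| Oracle told the right learner for every problem | $(1+qd)\sqrt H$ |
| Separate masters with regret $\tilde O(\sqrt H)$ when $q=0$ | $(1+qd^2)\sqrt H$ |
| One joint master (this paper) | $(1+\sqrt q\,d+d^2/N)\sqrt H$ |

The last two rows are tight. No assumption links the problems, since $q$ is only a count. As in Stein's paradox, solving unrelated problems together improves the total.

## 2 Related Work and our Contribution

**One problem.** Corralling (Agarwal et al., 2017; Pacchiano et al., 2020b) and regret balancing (Abbasi-Yadkori et al., 2020) are the main general approaches. Our starting point is Pacchiano, Dann, Gentile and Bartlett (2020a). For candidate bounds $d_in^\beta$ with $\beta\ge1/2$, their master has regret of order $d_\star^{1/\beta}T^\beta$, up to logarithms and factors depending on the number $M$ of learners.

Cutkosky, Das and Purohit (2020) and Cutkosky et al. (2021) let the user favor some learners over others. Pacchiano, Dann and Gentile (2024) remove the candidate bounds and obtain $\tilde O(d_\star M\sqrt T+d_\star^2\sqrt{MT})$. A polynomial price is necessary (Marinov and Zimmert, 2021; Zhu and Nowak, 2022).

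If the fractions $q_j$ were known, tuning the weights of Cutkosky, Das and Purohit would attain our leading term for polynomial bounds. The difficulty is that the fractions are unknown, and a master usually cannot tell which learner was well specified on a problem.

**Many problems.** Bandit meta-learning typically exploits specific structure. Schur et al. (2023) assume a shared kernel. Azizi et al. (2022) study multi-armed tasks with few optimal arms, and their sharper bound needs these arms to be identifiable. Khodak et al. (2023) adapt to an entropy of the optimal arms, with a gap condition for the true optima. We treat arbitrary base learners with different rates, without gaps, and no learner has to be well specified on more than a small share of the problems.

**Borrowed ideas.** The viewpoint is that of compound decision theory (Robbins, 1951; Stein, 1956). Examining a few problems closely and many coarsely resembles precision sampling (Andoni et al., 2011). Buying options at random and reinforcing useful ones comes from online facility location and set cover (Meyerson, 2001; Alon et al., 2003). Spreading credit over all options resembles fixed share (Herbster and Warmuth, 1998). Replaying a learner's past policies appears in Pacchiano et al. (2020b). Our trade-off lower bound follows the pattern of Lattimore (2015).

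### 2.1 Content of the paper

Section 3 gives the setting and Section 4 the algorithm. Section 5 states the general guarantee and specializes it, and Section 6 gives applications. Section 7 contains the lower bounds. The longer proofs are in the appendices.

## 3 Setup and Assumptions

There are $N$ problems, indexed by $y$, each with its own set of policies. Playing policy $\pi$ on problem $y$ produces a fresh random observation that includes a reward in $[0,1]$ with mean $v_y(\pi)$. This covers bandits with i.i.d. contexts and episodic RL. Mixtures of policies are allowed. The *gap* of $\pi$ is $\sup_{\pi'}v_y(\pi')-v_y(\pi)$.

A schedule $y_1,\dots,y_T$, with $T\ge N$, is fixed in advance. In round $t$ the master sees $y_t$ and plays a policy on that problem. The regret $\mathsf{Reg}(T)$ is the sum of the gaps of the policies played. The master knows $N$ and $T$ but not the schedule. We write $H=T/N$ for the average horizon.

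**Base learners.** There are $M$ base learners. The master can start a fresh copy of any learner on any problem. A copy proposes a policy in each of its rounds, and the master may replay that policy later.

**Regret bounds.** A function $R$ is *regular* if $R(z)=z$ on $[0,1]$, $R(z)/z$ is non-increasing, and $R(z)/\sqrt z$ is non-decreasing. Regular functions are continuous, strictly increasing and unbounded, and a minimum of finitely many is regular. Examples with $d\ge1$ are $z\wedge dz^\beta$ for $\beta\in[\frac12,1]$ and $z\wedge(d\sqrt z+\gamma z)$.

A learner *meets* $R$ on a problem if, for each $n\le T$, a fresh copy run for $n$ rounds has regret at most $R(n)$ with probability at least $1/2$. By Markov's inequality, a learner with expected regret at most $B(n)$ meets $n\wedge2B(n)$.

**Profiles.** A *profile* of an instance is a partition of the problems into $m\le M$ groups, with a regular bound $R_j$ for each group $j$. We require that some learner $i_j$ meets $R_j$ on every problem of group $j$. The learners $i_j$ need not be distinct, and they may behave arbitrarily outside their groups. Let $q_j>0$ be the fraction of the $T$ rounds that belong to group $j$.

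**Problem statement.** We want one master that is told nothing about the profile and has near-optimal regret for every profile.

## 4 Balancing Trials Against Wins

To see what to aim for, suppose that the profile is known and all horizons equal $H$. On every problem, run learner $i_j$ for $n_j$ rounds, stopping early if it falls behind by about $R_j(n_j)$. Then replay the best run. On a problem of group $j$ this leaves a gap of about $R_j(n_j)/n_j$. The average regret is therefore roughly
$$\sum_jR_j(n_j)\Big(1+\frac{q_jH}{n_j}\Big),$$
which suggests $n_j=q_jH$. Each learner should receive time in proportion to how often it is needed. Since these proportions are unknown, our master lets observed improvements pay for further exploration.

The master has a parameter $\Lambda\ge1$, the regret it is willing to spend before seeing any improvement. Let $L=\lceil C_0\ln(2T/\delta)\rceil$, where $\delta\in(0,1)$ and $C_0$ is a large absolute constant. Below, $C$ denotes absolute constants.

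**Trials.** Each problem keeps an *incumbent* policy, initially arbitrary. The gap of a problem is the gap of its incumbent.

A *trial* of learner $i$ has an accuracy $\epsilon\le1$ and a length $n\ge64L/\epsilon^2$. It plays $n$ pairs of rounds. Each pair consists of one round of a fresh copy of $i$, kept throughout the trial, and one round of the incumbent. Let $X_u$ be the learner's total reward minus the incumbent's after $u$ pairs.

The trial is aborted as soon as $X_u<-\epsilon n/2$. It *succeeds* if it is not aborted and $X_n\ge\epsilon n/4$. Its output is then the uniform mixture of the learner's $n$ policies.

Let $\bar X_u$ be $X_u$ with rewards replaced by policy values. Imagine that all $n$ pairs are played, and call the trial *accurate* if $|X_u-\bar X_u|\le\epsilon n/8$ for all $u\le n$.

**Lemma 4.1.**

1. A trial is accurate with probability at least $1-2e^{-L}$.
2. An accurate trial adds at most $\epsilon n$ to the regret of playing the incumbent. If it succeeds, its output improves on the incumbent by at least $\epsilon/8$.
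3. Suppose the gap exceeds $7\epsilon/8$, the learner meets $R$, and $R(n)\le\epsilon n/4$. Then the trial succeeds with probability at least $1/3$.

*Proof.* Part 1 is the maximal Azuma–Hoeffding inequality for $2n$ increments of range one.

For part 2, let $u$ be the last pair begun. Then $X_{u-1}\ge-\epsilon n/2$, so $-\bar X_u\le5\epsilon n/8+1\le\epsilon n$. Success gives $\bar X_n\ge\epsilon n/8$.

For part 3, with probability at least $1/2-2e^{-L}\ge1/3$ the trial is accurate and the learner's regret is at most $\epsilon n/4$. Then $\bar X_u\ge-\epsilon n/4$ for all $u$ and $\bar X_n\ge5\epsilon n/8$, so the trial succeeds. ∎

**Timetable.** Every problem divides its own rounds in the same way.

- It passes through *phases* $h=1,2,4,\dots$
- Each phase has $L$ *stages*, with accuracies $\epsilon=(7/8)^l$ for $l=0,\dots,L-1$.
- Each stage has $G=L(2L+1)$ *slots* of $14Lh$ rounds.

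A problem that enters phase $h$ has at least $h$ rounds. So at most $N_h=\min\{N,T/h\}$ problems enter it, and there are at most $L$ phases.

Fix a stage $(h,\epsilon)$. It is *idle* if $\epsilon hN_h<\Lambda$. Its *options* are the pairs $a=(i,n)$ with $i\in[M]$ and $n$ a power of two in $[64L/\epsilon^2,h]$.

Let $\tau_g(y)$ be the global round in which problem $y$ completes slot $g$, or $\infty$ if it never does. Let $\tau_0(y)$ be the round in which it completes the previous stage, or $0$ for the first stage. These times depend only on the schedule.

**Allowances.** Let $W_a(g,t)$ be the number of wins recorded for option $a$ by round $t$ in slots $1,\dots,g$ of this stage, over all problems. Let $W=\sum_aW_a$. The shared allowance and the allowance of option $a$ are
$$A_0(g,t)=\frac{\Lambda/\epsilon+hW(g,t)}{M},\qquad A_a(g,t)=A_0(g,t)+hW_a(g,t).$$
For $a=(i,n)$, set
$$p_a(g,t)=\mathbf 1\{A_a(g,t)\ge n\}\,\min\Big\{1,\frac{A_a(g,t)}{N_hn}\Big\}.$$
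All these quantities are non-decreasing in $g$ and $t$.

> **Algorithm 1: slot $g$ of stage $(h,\epsilon)$ on problem $y$**
>
> 1. If the stage is idle or $y$ has already had a win in it, select nothing. Otherwise select each option $a$ independently with probability $p_a(g-1,\tau_{g-1}(y))$.
> 2. If the selected lengths sum to more than $7Lh$, discard the selection.
> 3. Run a trial of accuracy $\epsilon$ for each selected option. Play the incumbent in the remaining rounds.
> 4. At the end of the slot, take the first successful trial, if there is one. Make its output the incumbent and record a *win* for its option.

Only the win counts pass between problems. A win gives $h$ rounds of allowance to the winning option, which spreads useful learners. It also gives $h/M$ to every option, which speeds up the search for others.

## 5 Regret Analysis

For a nonempty set $I$ of groups, write
$$q_I=\min_{j\in I}q_j,\qquad R_I=\min_{j\in I}R_j,\qquad \kappa_I(z)=R_I(z)/\sqrt z.$$
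The guarantee involves three costs:
$$\mathsf{Run}=N\sum_{j=1}^mR_j(q_jH),\qquad \mathsf{Search}=\max_I\ \kappa_I\Big(\frac{|I|q_I^2T}{M}\Big)\sqrt{|I|MT},$$
$$\mathsf{Detect}=\max_I\ \kappa_I\Big(R_I^{-1}\Big(\frac{|I|q_I\Lambda}{M}\Big)\Big)^2\,\frac{MT}{\Lambda}.$$
The first is the cost of matching learners to problems. The second is the cost of finding the useful learners in the pool. The third is the cost of noticing that any improvement is possible, and it is the only one in which the coefficient is squared.

**Theorem 5.1.** For every instance and every profile of it, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathsf{Reg}(T)\le CL^{13}\,\Psi,\qquad\text{where }\Psi=\Lambda+\mathsf{Run}+\mathsf{Search}+\mathsf{Detect}.$$

We have not optimized the power of $L$.

It is useful to note that the terms of $\mathsf{Search}$ and $\mathsf{Detect}$ have a common form. With $s=|I|$ and $q=q_I$, they equal
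$$sqT\,\frac{R_I(z)}{z},\qquad\text{where }z=\frac{sq^2T}{M}\ \text{ or }\ R_I(z)=\frac{sq\Lambda}{M},\text{ respectively}.\tag{1}$$
Since $\kappa_I$ is non-decreasing, replacing $q$ by a smaller value cannot increase either expression.

Appendix A defines an event $\mathcal G$ of probability at least $1-\delta$. On it, the following two properties hold in every non-idle stage.

- **(G1)** Every trial that is started is accurate.
- **(G2)** No selection is discarded. For each $g$, the lengths selected in slot $g$, summed over all problems, are at most $6L(\Lambda/\epsilon+hW(g-1,T))$.

We first show that exploration costs little more than the gaps it removes. Let $\Gamma(h)$ be the sum of the gaps at the end of phase $h$, over the problems that complete that phase. Set $\Gamma(1/2)=N$.

**Lemma 5.2 (Balancing).** On $\mathcal G$, $\ \mathsf{Reg}(T)\le CL^5\big(\Lambda+\max_{h\ge1/2}h\Gamma(h)\big)$.

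*Proof.* By Lemma 4.1, gaps never increase. Phase $h$ lasts $14L^2Gh$ rounds, so the incumbents' gaps contribute at most $14L^2Gh\,\Gamma(h/2)$ during it.

Let $W_\epsilon$ be the total number of wins in stage $(h,\epsilon)$. By (G2) and Lemma 4.1, the trials of that stage add at most $6LG(\Lambda+h\epsilon W_\epsilon)$. Each win reduces a gap by at least $\epsilon/8$, so $\sum_\epsilon\epsilon W_\epsilon\le8\Gamma(h/2)$. Summing over stages and phases gives the claim. ∎

Call a problem *alive* in stage $(h,\epsilon)$ if it entered the stage with gap above $7\epsilon/8$ and has had no win in it so far. A *survivor* is a problem that completes the stage alive. The main step, proved in Appendix A, bounds the number of survivors.

**Lemma 5.3 (Few survivors).** On $\mathcal G$, the set $D$ of survivors of any stage $(h,\epsilon)$ satisfies $h\epsilon|D|\le CL^7\Psi$.

*Proof of Theorem 5.1.* Consider a problem that completes phase $h$. Suppose there is a first stage $\epsilon$ of this phase at whose end its gap exceeds $7\epsilon/8$. The problem entered that stage with gap at most $\epsilon$, so a win would have brought the gap down to at most $7\epsilon/8$. Hence it is a survivor of that stage, and its final gap is at most $\epsilon$.

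If there is no such stage, its final gap is at most $(7/8)^L\le1/T$. Since $hN_h\le T$, Lemma 5.3 gives
$$h\Gamma(h)\le1+CL^8\Psi\qquad(h\ge1).$$
Regularity gives $R_j(q_jH)\ge q_j\sqrt H$, so $\mathsf{Run}\ge N\sqrt H\ge\Gamma(1/2)$. Now apply Lemma 5.2. ∎

### 5.1 General Regret Bounds

**Corollary 5.4.** With $\Lambda=MH$ and probability at least $1-\delta$,
$$\mathsf{Reg}(T)=\tilde O\Big(N\sum_jR_j(q_jH)+MH\Big).$$

*Proof.* If $z\ge qH$, expression (1) is at most $sNR_I(qH)\le\mathsf{Run}$. For $\mathsf{Detect}$ this always holds, because $z\ge R_I(z)=sqH$. For $\mathsf{Search}$ it fails only if $sqN<M$, and then (1) is at most $sqT<MH$. ∎

The second term is dominated by the first once $N\ge M\sqrt H$. The groups may have different exponents.

### 5.2 Polynomial Regret Bounds

For polynomial bounds, the number of problems needed does not depend on $H$.

**Corollary 5.5.** Let $R_j(z)=z\wedge d_jz^\beta$ with $\beta\in[\frac12,1)$, and let $d=\max_jd_j$. With $\Lambda=NH^\beta$ and probability at least $1-\delta$,
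$$\frac{\mathsf{Reg}(T)}{NH^\beta}=\tilde O\Big(\sum_jd_jq_j^\beta+d\Big(\frac{mM}{N}\Big)^{1-\beta}+d\Big(\frac{Md}{N}\Big)^{1/\beta-1}\Big).$$
For $\beta=1/2$ and any $\Lambda\ge1$, with the same probability,
$$\mathsf{Reg}(T)=\tilde O\Big(\Lambda+\sqrt{NT}\sum_jd_j\sqrt{q_j}+\sqrt{MT\sum_jd_j^2}+\frac{d^2MT}{\Lambda}\Big).\tag{2}$$

*Proof.* Use (1) and $sq\le1$. The search term is at most
$$d\,s^\beta q^{2\beta-1}M^{1-\beta}T^\beta\le d(mM)^{1-\beta}T^\beta.$$
In the detection term, $z\ge(sq\Lambda/(Md))^{1/\beta}$. So that term is at most $d^{1/\beta}T(M/\Lambda)^{1/\beta-1}$. Substituting $\Lambda$ gives the first claim. For (2), use $\kappa_I\le\min_{j\in I}d_j$. ∎

Up to a factor $m^{1-\beta}$, the leading coefficient $\sum_jd_jq_j^\beta$ equals $\big(\sum_jq_jd_j^{1/\beta}\big)^\beta$. Separate runs of regret balancing give $\sum_jq_jd_j^{1/\beta}$. The joint master thus turns a $1/\beta$-th moment into the corresponding norm. For $N=1$ and $\Lambda=\sqrt{MT}$, bound (2) recovers the familiar $\tilde O(d_\star^2\sqrt{MT})$.

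## 6 Example Applications

In this section all problems have $H$ rounds, in any order.

### 6.1 Linear Bandits and MDPs with Different Dimensions

Let each problem be a linear contextual bandit with i.i.d. contexts and the usual norm bounds. The rewards of problem $y$ depend on the first $d_y$ features, where $d_y$ is unknown.

OFUL on $d\ge d_y$ features has regret $\tilde O(d\sqrt n)$ (Abbasi-Yadkori et al., 2011). Use one learner for each power of two, so that $M$ is logarithmic, and group the problems by rounded dimension. With $\Lambda=N\sqrt H$, bound (2) and Cauchy–Schwarz give
$$\mathsf{Reg}(T)=\tilde O\Big(\sqrt{T\sum_yd_y^2}+\max_yd_y^2\sqrt H\Big).\tag{3}$$
Separate runs of regret balancing guarantee $\tilde O(\sum_yd_y^2\sqrt H)$.

For linear MDPs of fixed episode length, LSVI-UCB has regret $\tilde O(d^{3/2}\sqrt n)$ (Jin et al., 2020). So (3) holds with $d_y^{3/2}$ in place of $d_y$.

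### 6.2 Different Approximation Errors

Suppose that problem $y$ is linear only up to an unknown uniform error $\varepsilon_y$. Given $d\ge d_y$ and $\varepsilon\ge\varepsilon_y$, a modified OFUL has regret $\tilde O(d\sqrt n+\varepsilon\sqrt d\,n)$ (Lattimore et al., 2020). Use a dyadic grid of pairs $(d,\varepsilon)$ with $\varepsilon\ge1/\sqrt T$. The bounds then have the form $R_j(z)=z\wedge(d_j\sqrt z+\gamma_jz)$.

In (1), bound $R_I$ by the $R_j$ with the smallest $\gamma_j$ in $I$. Either $R_I(z)\le2d_j\sqrt z$, or (1) is at most $2T\sum_jq_j\gamma_j$. The linear parts contribute $T\sum_jq_j\gamma_j$ to $\mathsf{Run}$. Hence (3) holds with the additional term $\tilde O(H\sum_y\varepsilon_y\sqrt{d_y})$, so each problem pays only for its own error.

### 6.3 Few Optimal Arms

In $K$-armed bandits, let learner $i$ always play arm $i$, and group the problems by an optimal arm. With $m$ groups and $\Lambda=\sqrt{KT}$, bound (2) becomes
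$$\tilde O\Big(N\sqrt H\sum_j\sqrt{q_j}+\sqrt{mKT}\Big)\le\tilde O\big(N\sqrt{mH}+\sqrt{mKNH}\big).$$
Azizi et al. (2022) report the latter rate under an identifiability assumption. Their bound without it, which also covers agnostic and adversarial tasks, has a term growing as $N^{2/3}H$. Ours needs neither identifiability nor knowledge of $m$.

## 7 Lower Bounds

Let all problems have $H$ rounds, in any fixed order, and let $M\ge2$. Fix group sizes $N_j=q_jN$ and regular bounds $R_j$ for $j\le m\le M$.

Call an algorithm *$\Lambda$-frugal* if its expected regret is at most $\Lambda/8$ whenever one learner has zero regret on all problems. The algorithms below may know the pool and the list $(N_j,R_j)$, and may choose arms directly.

**Theorem 7.1.** For each statement below there is a pool of $M$ learners, on noiseless finite-armed bandits, for which it holds.

1. Every algorithm has expected regret at least $\mathsf{Run}/32$ on some instance with the given profile, even if it is told the learners $i_j$.
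2. Every algorithm has expected regret at least $\mathsf{Search}/48$ on some instance with the given profile.
3. Every $\Lambda$-frugal algorithm has expected regret at least $\mathsf{Detect}/8$ on some instance with the given profile.

For $\Lambda\ge\sqrt{(M+N)T}$, bound (2) shows that Algorithm 1 is frugal up to logarithmic factors. So once $\Lambda$ is fixed, one master is optimal for all profiles simultaneously, up to logarithmic factors and the additive $\Lambda$. Optimality here is over pools, and a particular pool may allow better rates.

Call an algorithm *separate* if its actions on each problem depend only on that problem's index and observations, and on a shared random seed.

**Theorem 7.2.** For each group $j$ there is a pool on which every separate $\Lambda$-frugal algorithm has expected regret at least
$$\frac{N_j}{8}\cdot\frac{R_j(z)^2}{z}\cdot\frac{MT}{\Lambda},\qquad\text{where }R_j(z)=\frac{\Lambda}{MN},$$
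on some instance with the given profile.

For $R_j(z)=z\wedge d_j\sqrt z$ and $\Lambda\ge MNd_j^2$, this is $N_jd_j^2MT/(8\Lambda)$. Separate masters therefore pay the quadratic term of (2) on every problem of the group, while the joint master pays it once.

## 8 Conclusions

The price of model selection is not additive across problems. Its amortized value is $\sum_jR_j(q_jH)$, and it can be attained up to logarithmic factors by sharing only win counts. Our analysis needs an oblivious schedule and the ability to restart learners and replay policies. It does not address rates below $\sqrt n$. The logarithmic factors are large, and we do not know how many are necessary.

## Appendix A: Proofs for the Upper Bound

We use two Chernoff bounds. Let $S$ be a sum of independent variables in $[0,b]$. Then each of
$$S\le2\,\mathbb ES+bL,\qquad S\ge\tfrac12\mathbb ES-bL\tag{4}$$
holds with probability at least $1-e^{-L}$. Both follow from Markov's inequality applied to $e^{\pm S/b}$.

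### A.1 The Good Event

Fix a non-idle stage $(h,\epsilon)$. Let $n_j$ be the smallest power of two with $n_j\ge64L/\epsilon^2$ and $R_j(n_j)\le\epsilon n_j/4$, or $\infty$ if there is none. We claim that
$$\epsilon\le12\sqrt{KL}\,\frac{R_j(z)}{z}\qquad\text{whenever }K\ge1\text{ and }0<z\le Kn_j.\tag{5}$$

If $n_j=\infty$, then $R_j(z)/z>\epsilon/4$ for all $z$. Otherwise $n_j/2$ violates one of the two defining conditions. Violating the first gives $R_j(n_j)/n_j\ge n_j^{-1/2}\ge\epsilon/\sqrt{128L}$. Violating the second gives $R_j(n_j)/n_j\ge\epsilon/8$. Regularity then gives (5), because $R_j(z)/z\ge R_j(Kn_j)/(Kn_j)\ge R_j(n_j)/(\sqrt K\,n_j)$.

When $n_j\le h$, write $a_j=(i_j,n_j)$ for the option of group $j$. Statements involving $a_j$ refer only to such groups.

Give every triple of a problem, slot and option independent seeds for its selection and for its trial. Say that an option *hits* a problem in a slot if it is selected and its trial would succeed. When no selection is discarded, a completed slot with a hit produces a win for one of the hitting options.

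A *layer* is a fixed slot of a fixed stage, taken over all problems. The incumbents and selection probabilities in a layer depend only on earlier layers. Hence, conditionally on earlier layers, the selections and hits in a layer are independent across problems and options, whatever the schedule. By Lemma 4.1, $a_j$ hits an alive member of group $j$ with probability at least one third of its selection probability.

Say that $y$ plays slots $g+1,\dots,g'$ *within* $[t,t']$ if $t\le\tau_g(y)$ and $\tau_{g'}(y)\le t'$. The event $\mathcal G$ consists of (G1), (G2) and the following, for all non-idle stages, groups $j$, slots $g$ and times $0\le t\le t'\le T$.

- **(G3)** No member of group $j$ stays alive through $L$ consecutive slots in which $a_j$ has selection probability one.

- **(G4)** Let $Y$ consist of the members of group $j$ that are alive before slot $g$, play it within $[t,t']$, and are hit in it by no option other than $a_j$. Then $a_j$ hits at least $|Y|\,p_{a_j}(g-1,t)/6-L$ of them.

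- **(G5)** Let $n\le h$ and $k\le N$ be powers of two with $A_0(g,t)\ge n$, and put $x=A_0(g,t)/(N_hn)$. Let $J$ be the set of groups with $n_j=n$ that have at least $k$ members which are alive after slot $g$ and play slots $g+1,\dots,g+2L+1$ within $[t,t']$. Then at least $|J|\min\{1,kx\}/48-L$ groups of $J$ are productive.

To define *productive*, order the qualifying members of a group in $J$ by $\tau_{g+1}$. Call the first $\lceil k/2\rceil$ *early* and the next $\lfloor k/2\rfloor$ *late*. The group is productive if, in slot $g+1$, either at least $k/4$ early members are hit by options other than $a_j$, or some early member is hit by $a_j$ alone.

**Lemma A.1.** $\mathbb P(\mathcal G)\ge1-\delta$.

*Proof.* At most $T$ trials are started, and whether a trial starts does not depend on its own seed. So (G1) fails with probability at most $2Te^{-L}$.

For (G2), each problem wins at most once per stage, so $W\le N_h$. Also $\Lambda/\epsilon\le hN_h$, and there are at most $ML$ options. Therefore
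$$\sum_aA_a\le L(\Lambda/\epsilon+hW)+hW\le3LhN_h.$$
The lengths selected on one problem have total mean at most $3Lh$, and each is at most $h$. By (4), their sum is at most $7Lh$.

For the whole layer, put $B=\Lambda/\epsilon+hW(g-1,T)$, which is determined by earlier layers. The total mean is at most $(L+1)B$, and each selected length is at most $A_a\le2B$. By (4), the total is at most $6LB$.

When (G2) holds, a violation of (G3) requires $L$ consecutive misses, each of conditional probability at most $2/3$.

For (G4), condition also on the hits of options other than $a_j$, which determines $Y$. Then apply (4).

For (G5), the set $J$ and the early members are determined by earlier layers. Condition, on each early member, on the hits of all options except that of its own group. If a group is not already productive, more than $k/4$ of its early members have no such hit. Each of them is hit by $a_j$ with probability at least $\min\{1,x\}/3$. So the groups are independently productive, each with probability at least
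$$1-e^{-k\min\{1,x\}/12}\ge\min\{1,kx\}/24.$$
Apply (4) again.

In total there are at most $CL^6T^3$ events, each failing with probability at most $2e^{-L/3}$. A large enough $C_0$ finishes the proof. ∎

### A.2 Spreading One Option

The next lemma is how we handle arbitrary interleaving.

**Lemma A.2 (Windows).** Let $D$ be a finite nonempty set, and let each $y\in D$ have finite times $\sigma_0(y)\le\dots\le\sigma_L(y)$. There are $t_0\le\dots\le t_L$, with $t_r\in\sigma_r(D)$, such that for each $r\ge1$ at least $|D|/L$ elements satisfy $t_{r-1}\le\sigma_{r-1}(y)$ and $\sigma_r(y)\le t_r$.

*Proof.* Let $u=\lceil|D|/L\rceil$, so that $L(u-1)+1\le|D|$. Let $t_r$ be the $(r(u-1)+1)$-th smallest value of $\sigma_r$. At least $r(u-1)+1$ elements have $\sigma_r\le t_r$, and at most $(r-1)(u-1)$ have $\sigma_{r-1}<t_{r-1}$. This leaves at least $u$ elements, and any one of them shows $t_{r-1}\le t_r$. ∎

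**Lemma A.3.** On $\mathcal G$, fix a group $j$ with $n=n_j\le h$, an index $0\le g\le G-2L$, and $v>0$. Let $D$ be the set of members $y$ that complete slot $g+2L$ alive and have $A_{a_j}(g,\tau_g(y))\ge v$. Then
$$|D|\le\frac{18L^2N_hn}{\min\{v,h\}}.$$

*Proof.* Since $|D|\le N_h$, we may assume $v\ge n$ and $D\ne\emptyset$. Apply Lemma A.2 with $\sigma_r=\tau_{g+r}$, and put $w_r=A_{a_j}(g+r,t_r)$. Then $v\le w_0\le\dots\le w_L$.

We have $w_L<N_hn$. Otherwise the member with $\tau_{g+L}(y)=t_L$ would select $a_j$ with probability one in its next $L$ slots, contradicting (G3). Thus $w_L/w_0<N_h\le2^L$, and some $r$ satisfies $w_r<2w_{r-1}$.

At least $|D|/L$ members play slot $g+r$ within $[t_{r-1},t_r]$ without any hit. Each hit counted in (G4) is a win for $a_j$. Therefore
$$\frac{|D|}{L}\cdot\frac{w_{r-1}}{6N_hn}-L\le W_{a_j}(g+r,t_r)\le\frac{w_r}{h}<\frac{2w_{r-1}}{h}.$$
Rearranging gives $|D|\le6LN_hn(2/h+L/v)$. ∎

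### A.3 Proof of Lemma 5.3

In an idle stage, $h\epsilon|D|\le h\epsilon N_h<\Lambda$. So assume that the stage is not idle and $D\neq\emptyset$.

**A window in which the shared allowance stalls.** Apply Lemma A.2 with $\sigma_r=\tau_{r(2L+1)}$. During the stage, $A_0$ grows by a factor of at most $1+T<2^L$, so it cannot double in all $L$ windows. We obtain $g$ and $t\le t'$ such that
$$A_0(g+2L+1,t')<2v,\qquad\text{where }v=A_0(g,t).\tag{6}$$
We also obtain a set $D'\subseteq D$, with $|D'|\ge|D|/L$, whose members play slots $g+1,\dots,g+2L+1$ within $[t,t']$. Let $f_j$ be the number of members of $D'$ in group $j$.

**Small groups.** Call group $j$ small if $f_j\le144L^2N_hn_j/h$. This includes every group with $n_j>h$. For a small group with $f_j>0$, the number $z=f_jh/N$ is at most $144L^2n_j$ and at most $q_jH$. By (5),
$$h\epsilon f_j=Nz\epsilon\le CL^{3/2}NR_j(q_jH).$$
So the small groups contribute at most $CL^{3/2}\,\mathsf{Run}$ to $h\epsilon|D'|$.

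**Other groups.** Split the remaining groups into at most $L^2$ classes, according to $n=n_j$ and the power of two $k$ with $k\le f_j<2k$. Fix a class $I$ and put
$$s=|I|,\qquad q=\frac{kh}{T},\qquad x=\frac{v}{N_hn}.$$
Then $q\le q_I$ and $q\le k/N_h$, and the class contributes at most $2sqT\epsilon$.

Since these groups are not small,
$$18L^2N_hn/h<k/4.\tag{7}$$
Lemma A.3 gives $k\le18L^2N_hn/\min\{v,h\}$. By (7) the minimum must be $v$, so $kx\le18L^2$. Hence
$$\theta:=s\min\{1,kx\}\ge\frac{skx}{18L^2}.\tag{8}$$

*Case 1: $v<n$ or $\theta<96L$.* Here $skx\le CL^3$. If $v<n$, this follows from $sk\le N_h$, and otherwise from (8). Since $v\ge\Lambda/(M\epsilon)$, inequality (5) gives
$$\frac{sq\Lambda}{M}\le skx\,\epsilon n\le CL^3\epsilon n\le KR_I(n),\qquad K=CL^{7/2}.$$
Define $z$ by $R_I(z)=sq\Lambda/M$. Regularity gives $R_I(K^2n)\ge KR_I(n)$, so $z\le K^2n$. By (5), (1) and $q\le q_I$,
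$$sqT\epsilon\le CL^4\,sqT\,\frac{R_I(z)}{z}\le CL^4\,\mathsf{Detect}.$$

*Case 2: $v\ge n$ and $\theta\ge96L$.* The set $J$ in (G5) contains $I$, so at least $\theta/96$ groups are productive. We claim that each of them records at least $k/4$ wins by slot $g+2L+1$ and round $t'$.

This is immediate if $k/4$ early members are hit by other options. Otherwise $a_j$ wins on an early member in slot $g+1$. Every late member $y$ then has $A_{a_j}(g+1,\tau_{g+1}(y))\ge h$. By Lemma A.3 and (7), fewer than $k/4$ late members are alive after slot $g+2L+1$. The group therefore has at least $1+\lfloor k/2\rfloor-k/4\ge k/4$ wins.

Combining the claim with (6) and (8),
$$\frac{sk^2x}{CL^2}\le W(g+2L+1,t')<\frac{2Mv}{h}=\frac{2MN_hnx}{h}.$$
Since $hN_h\le T$, this gives $z:=sq^2T/M\le CL^2n$. By (5) and (1),
$$sqT\epsilon\le CL^{3/2}\,\mathsf{Search}.$$

Summing over the classes gives $h\epsilon|D'|\le CL^6\Psi$, and $|D|\le L|D'|$ completes the proof. ∎

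## Appendix B: Proofs for the Lower Bounds

Every problem has a default arm with reward $1/2$ and several *boxes* of further arms. A box of type $(R,z)$ has $n=\lceil z\rceil$ arms and height $\epsilon=R(n)/(2n)$. Regularity gives
$$\epsilon\ge\frac{R(z)}{4z},\qquad 2\epsilon n\ge R(z).\tag{9}$$
A *cell* is a box arm in a particular problem. It pays $1/2-\epsilon$, unless it is a *needle*, in which case it pays $1/2+\epsilon$.

The *default learner* always plays the default arm. The *scanner* of a box tries its arms in order. It keeps a needle if it finds one, and otherwise returns to the default arm. Suppose that a problem has no needle, or that this box contains one of its highest needles. Then the scanner's regret after $u$ rounds is at most $2\epsilon\min\{u,n\}\le R(u)$.

Each construction plants at most $N_j$ needles on behalf of group $j$, all in one box whose type has $R\le R_j$. Assign each problem with a needle to a group that planted one of its highest needles, and fill the groups with needle-free problems. Groups with no box use the default learner. The resulting instance has the given profile.

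Pulling a non-needle cell costs at least its height. A problem that contains a needle of height $\epsilon$, and on which no needle is pulled, costs at least $H\epsilon$.

Let $\mathcal B$ be a set of boxes of the same type, with $n$ arms each. A *cluster of size $k$ over $\mathcal B$* is drawn by choosing uniformly one box in $\mathcal B$, then $k$ distinct problems, then one arm of that box in each of them. Planting the cluster makes these cells needles.

**Lemma B.1.** Draw independent clusters of total size at most $N$, and plant each independently with probability $1/2$. Fix one cluster, of size $k$ over $\mathcal B$. Let $Z$ count the distinct non-needle cells pulled in $\mathcal B$. Let $Y$ count the problems in which this cluster and no other has planted a needle, and that needle is never pulled. Then
$$\mathbb EY\ge\frac k4-\frac{k^2\,\mathbb EZ}{N|\mathcal B|n}.$$

*Proof.* Consider the reference run with the same random seed and the same other clusters, but with this cluster unplanted. Let $Z_0$ be its value of $Z$, so that $\mathbb EZ_0\le2\,\mathbb EZ$.

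The cluster is independent of the reference run. It contains one of those $Z_0$ cells with probability at most $k\,\mathbb EZ_0/(N|\mathcal B|n)$. If it contains none, planting it leaves the run unchanged, and no newly created needle is pulled.

In expectation, at least $k/2$ of the cluster's problems have no needle from another cluster. Hence
$$\mathbb EY\ge\frac12\Big(\frac k2-\frac{k^2\,\mathbb EZ_0}{N|\mathcal B|n}\Big),$$
which gives the claim. ∎

*Proof of Theorem 7.1.* Let $\bar R$ be the expected regret averaged over the random instance. It suffices to bound $\bar R$ from below.

**Part 1.** Give group $j$ a box of type $(R_j,q_jH)$, with $n_j$ arms and height $\epsilon_j$. The pool consists of the $m$ scanners, padded with default learners. Use $N_j$ clusters of size one over box $j$, and let $Z_j$ count the non-needle cells pulled in that box.

We have $HN_j\le Nn_j$ and $\sum_j\epsilon_j\mathbb EZ_j\le\bar R$. By Lemma B.1 and (9),
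$$\bar R\ge\sum_jH\epsilon_jN_j\Big(\frac14-\frac{\mathbb EZ_j}{Nn_j}\Big)\ge\frac{\mathsf{Run}}{16}-\bar R.$$

**Part 2.** Take a maximizing set $I$, and put $s=|I|$, $q=q_I$, $k=qN$ and $z=sq^2T/M$. The pool consists of the default learner and the scanners of $M-1$ boxes of type $(R_I,z)$. For each group in $I$, use one cluster of size $k$ over all the boxes.

Since $Hsk^2/N=Mz\le2(M-1)n$, Lemma B.1, (9) and (1) give
$$\bar R\ge\frac{sqT\epsilon}{4}-2\epsilon\,\mathbb EZ\ge\frac{\mathsf{Search}}{16}-2\bar R.$$

**Part 3.** Take a maximizing $I$, define $s,q,k$ as above, and let $R_I(z)=sq\Lambda/M$. Use the same kind of pool. Let $Z_0$ count the cells pulled on the needle-free instance. The default learner has zero regret there, so frugality gives $\epsilon\,\mathbb EZ_0\le\Lambda/8$.

Now plant $s$ clusters of size $k$ on uniformly random disjoint sets of problems. Each needle is uniform over all cells. By (9), the probability that some needle is among the $Z_0$ cells is at most
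$$\frac{sk\,\mathbb EZ_0}{N(M-1)n}\le\frac{sq\Lambda}{8(M-1)\epsilon n}\le\frac{M}{4(M-1)}\le\frac12.$$
Otherwise the run is unchanged and no needle is pulled. Hence $\bar R\ge sqT\epsilon/2\ge\mathsf{Detect}/8$. ∎

*Proof of Theorem 7.2.* Use the default learner and the scanners of $M-1$ boxes of type $(R_j,z)$. Plant one cluster of size $N_j$ over all the boxes. As in Part 3, a given needle lies among the cells pulled on the needle-free instance with probability at most
$$\frac{\mathbb EZ_0}{N(M-1)n}\le\frac{\Lambda}{4N(M-1)R_j(z)}\le\frac12.$$
If it does not, a separate algorithm never pulls it, whatever happens on the other problems. So $\bar R\ge N_jH\epsilon/2\ge N_jHR_j(z)/(8z)$. Substituting $H=R_j(z)MT/\Lambda$ gives the claim. ∎
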